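# THE EXPONENTS FOR WHICH BILATERAL OBSTACLE OPTIMAL CONTROL PROBLEMS ARE SOLVABLE IN LIPSCHITZ DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bilateral obstacle control problem of Wang, Huang and Wen, in which the obstacles range over $W^{2,p}\cap W_0^{1,p}$ on a bounded Lipschitz domain in $\mathbf R^N$. For $p\ge 2N/(N+4)$, an optimal control exists for all data if and only if the a priori inequality $\|v\|_{2,p}\le C\|\Delta v\|_p$ holds on that space. We determine all possible sets of exponents $p\in(1,\infty)$ for which this inequality holds. In every dimension $N\ge2$ they are the countable unions of sets closed under increasing limits, and each occurs for a $C^1$ domain. In the plane, for $1<p\le2$, target $1$ and a source independent of the control, the domain can be chosen so that an optimal control exists exactly when $p$ lies in the given set, for instance exactly when $p$ is rational. For the same data on an L-shaped domain, it exists exactly when $p\ne3/2$. The existence theorem of Wang, Huang and Wen therefore needs an additional hypothesis.

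2020 *Mathematics Subject Classification*: 49J40, 49J20, 35B45, 35J25.

*Key words and phrases*: Optimal control, Bilateral obstacle problem, Nonexistence, Calderón–Zygmund inequality, Lipschitz domain, Lacunary series.

## 1. Introduction

In obstacle optimal control, the state solves a variational inequality and the obstacles are the controls. The cost of an obstacle is often measured by its Laplacian. On a smooth domain this controls all second derivatives, but on a Lipschitz domain it need not.

Let $\Omega\subset\mathbf R^N$, $N\ge2$, be a bounded Lipschitz domain and let $1<p<\infty$. Put
$$X_p=X_p(\Omega)=W^{2,p}(\Omega)\cap W_0^{1,p}(\Omega),\qquad W=X_p\times X_p,$$
$$U=\{w=(\varphi,\psi)\in W:\varphi\le\psi\},\qquad K(w)=\{v\in W^{1,p}_0(\Omega):\varphi\le v\le\psi\}.$$
For $w\in U$, let $S(w)$ be the set of all $u\in K(w)$ such that
$$\int_\Omega \tilde a(x,\nabla u)\cdot\nabla(v-u)\,dx\ge\int_\Omega(f(x,u)-\tau(w))(v-u)\,dx,\quad\forall\,v\in K(w).\tag{1.1}$$
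Given a target $z\in L^2(\Omega)$, the problem considered by Wang, Huang and Wen [6] is
$$\begin{aligned}&\min\ J(w,u)=\tfrac12\|u-z\|_2^2+\tfrac1p\big(\|\Delta\varphi\|_p^p+\|\Delta\psi\|_p^p\big)\\&\text{subject to } w\in U\text{ and }u\in S(w).\end{aligned}\tag{1.2}$$
The first component of a minimizing pair is called an optimal control. We ask the following question: *on a given domain, for which exponents $p$ does an optimal control exist?* The answer involves the set $\mathcal P(\Omega)$ of those $p\in(1,\infty)$ for which there is a constant $C$ with
$$\|v\|_{2,p}\le C\|\Delta v\|_p,\quad\forall\,v\in X_p(\Omega).\tag{1.3}$$

Control by the obstacle goes back to Adams, Lenhart and Yong [1]. Bergounioux and Lenhart [2] treated two obstacles. Chen and Ye [3], Chen, Chu and Tan [4], and Ye et al. [5] allowed quasilinear operators and then source terms. Wang, Huang and Wen [6, Theorem 3.1] stated that (1.2) is solvable on every bounded Lipschitz domain when $1<p<N$. Their proof takes the coercivity of $J$, that is (1.3), for granted.

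Inequality (1.3) is classical on $C^{1,1}$ domains [7], and Maz'ya and Shaposhnikova [8] obtained it under multiplier conditions on the boundary. On polygons, Grisvard [9] proved it for all but finitely many $p$. It is weaker than $W^{2,p}$ regularity of the Dirichlet problem, because it concerns only functions already known to lie in $W^{2,p}$. Jerison and Kenig [15] recently stressed this distinction.

Regularity itself can fail on $C^1$ domains [10], and Wood [11] showed that on a Lipschitz domain the Laplacian on $\{v\in W_0^{1,p}:\Delta v\in L^p\}$ need not be closed. Filonov [12] found a domain with $X_2=W_0^{2,2}$, and Costabel [13] found a $C^1$ domain with $X_p=W^{2,p}_0$ for all $p>1$. On the latter, (1.3) holds for every $p$ although regularity always fails. Lin et al. [14] used that domain to answer an interpolation question of Kenig. We know of no earlier description of the possible sets $\mathcal P(\Omega)$.

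Section 2 shows that, for $p\ge2N/(N+4)$, problem (1.2) is solvable for all data exactly when $p\in\mathcal P(\Omega)$. Section 3 characterizes the sets $\mathcal P(\Omega)$ in every dimension. For example, the set of rational exponents occurs and the set of irrational exponents does not. Section 4 treats $N=2$, $1<p\le2$, $\tau=0$ and $z\equiv1$. There we realize each of these sets as the exact set of solvability for fixed data, and we give an L-shaped counterexample to [6, Theorem 3.1].

## 2. An Existence Criterion for the Bilateral Obstacle Optimal Control Problem

We write $\|\cdot\|_{k,p}$ for the norm of $W^{k,p}$, $p'=p/(p-1)$ and $d(x)=\operatorname{dist}(x,\partial\Omega)$. The Green function of $-\Delta$ in $\Omega$ is $G$, and $\mathcal GF=\int_\Omega G(\cdot,y)F(y)\,dy$. Let $m=Np/(N-p)$ if $p<N$, and let $m\in(1,\infty)$ be arbitrary otherwise. The data are subject to the following assumptions.

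- $(A_1)$ $\tilde a$ is a Carathéodory function, monotone in $\xi$, with $\tilde a(x,\xi)\cdot\xi\ge C^{-1}|\xi|^p$ and $|\tilde a(x,\xi)|\le C(1+|\xi|^{p-1})$.
- $(A_2)$ $f$ is a Carathéodory function with $|f(x,t)|\le f_0(x)+C|t|^{m-1}$, where $f_0\in L^{m'}(\Omega)$.
- $(A_3)$ $\tau:U\to L^{m'}(\Omega)$ maps weakly convergent sequences to norm convergent ones.

By Young's inequality, $(A_2)$ covers the growth allowed in [6].

**Lemma 2.1.** *Every $v\in X_p$ satisfies $v=\mathcal G(-\Delta v)$. Hence $\|v\|_p\le C\|\Delta v\|_p$, and $\|v\|_2\le C\|\Delta v\|_p$ if $p\ge2N/(N+4)$. Moreover, $p\in\mathcal P(\Omega)$ if and only if*
$$|v|_*=\|v\|_{1,p}+\|\Delta v\|_p$$
*is an equivalent norm on $X_p$.*

*Proof.* Let $F\in C_c^\infty(\Omega)$. Then $\zeta=\mathcal GF$ is smooth in $\Omega$ and tends to zero at $\partial\Omega$. Take $\chi_\varepsilon\in C_c^\infty(\Omega)$, equal to $1$ where $d>\varepsilon$, with $|D^k\chi_\varepsilon|\le C\varepsilon^{-k}$ for $k\le2$. We have
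$$\int_\Omega\chi_\varepsilon vF=-\int_\Omega\zeta\,(\chi_\varepsilon\Delta v+2\nabla\chi_\varepsilon\cdot\nabla v+v\Delta\chi_\varepsilon).$$
Integration along vertical lines in Lipschitz charts gives
$$\int_{\{d<\varepsilon\}}(\varepsilon^{-1}|\nabla v|+\varepsilon^{-2}|v|)\le C\|v\|_{2,1}.$$
So the last two terms contribute at most $C\sup_{d<\varepsilon}|\zeta|$, which tends to zero. The symmetry of $G$ yields $v=\mathcal G(-\Delta v)$.

The two estimates follow by comparing $G$ with the fundamental solution and using the Young and Hardy–Littlewood–Sobolev inequalities. The last assertion follows from $\|v\|_{1,p}\le\varepsilon\|v\|_{2,p}+C_\varepsilon\|v\|_p$. ■

Put $\langle Ru,v\rangle=\int_\Omega(\tilde a(x,\nabla u)\cdot\nabla v-f(x,u)v)\,dx$. For a pair $w=(\varphi,\psi)$ in $W_0^{1,p}$ with $\varphi\le\psi$, and for $e\in L^{m'}$, let $VI(w,e)$ denote the problem
$$u\in K(w),\qquad\langle Ru+e,v-u\rangle\ge0,\quad\forall\,v\in K(w).$$
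Since $K(w)$ is bounded in $L^m$, Young's inequality gives
$$\langle Ru,u-v\rangle\ge C^{-1}\|\nabla u\|_p^p-C',\quad\forall\,u,v\in K(w),\tag{2.1}$$
where $C'$ depends on $\varphi,\psi,v$ only through a bound for their $W^{1,p}$ norms. The next lemma uses standard monotonicity and truncation arguments.

**Lemma 2.2.** *Assume $(A_1)$ and $(A_2)$.*

(i) *$VI(w,e)$ has a solution.*

(ii) *Let $w_k\to w$ in $W_0^{1,p}\times W_0^{1,p}$ and $e_k\to e$ in $L^{m'}$. If $u_k$ solves $VI(w_k,e_k)$, then a subsequence converges a.e. to a solution of $VI(w,e)$.*

(iii) *If $u$ solves $VI((\varphi,\psi),0)$ and $\psi\le\tilde\psi\in W_0^{1,p}$, then $VI((\varphi,\tilde\psi),0)$ has a solution $\tilde u\ge u$.*

*Proof.* (i) By dominated convergence, a weakly convergent sequence in $K(w)$ converges in $L^m$. On $K(w)$, the operator $R$ is therefore the sum of a bounded continuous monotone operator and a strongly continuous one. It is thus bounded and pseudo-monotone, and it is coercive by (2.1). Variational inequalities for such operators on nonempty closed convex sets are solvable [16, Chapter 2, Section 8].

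(ii) Testing with $\varphi_k$ and using (2.1), we see that $\{u_k\}$ is bounded in $W^{1,p}_0$. A subsequence converges weakly and a.e. to some $u\in K(w)$. By Vitali's theorem it converges in $L^m$, so $f(\cdot,u_k)\to f(\cdot,u)$ in $L^{m'}$.

For $v\in K(w)$, the functions $v_k=\max\{\varphi_k,\min\{v,\psi_k\}\}\in K(w_k)$ converge to $v$ in $W_0^{1,p}$. By monotonicity,
$$\int_\Omega\tilde a(x,\nabla v_k)\cdot\nabla(v_k-u_k)\ge\int_\Omega(f(x,u_k)-e_k)(v_k-u_k).$$
Let $k\to\infty$, replace $v$ by $u+t(v-u)$, divide by $t$ and let $t\downarrow0$.

(iii) Let $\tilde u$ solve $VI((u,\tilde\psi),0)$ and let $v\in K(\varphi,\tilde\psi)$. Then $\langle R\tilde u,(v-\tilde u)^+\rangle\ge0$. It remains to prove $\langle R\tilde u,\xi\rangle\le0$ for $\xi=(\tilde u-v)^+$.

Put $r=\tilde u-u$ and $\xi_\varepsilon=(\xi-r/\varepsilon)^+$ for $0<\varepsilon<1$. Since $0\le\xi_\varepsilon\le u-\varphi$ and $0\le\varepsilon(\xi-\xi_\varepsilon)\le r$, we have $\langle Ru,\xi_\varepsilon\rangle\le0$ and $\langle R\tilde u,\xi-\xi_\varepsilon\rangle\le0$. By monotonicity,
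$$\langle R\tilde u,\xi\rangle\le\langle R\tilde u-Ru,\xi_\varepsilon\rangle\le\int_{\{0<r<\varepsilon\xi\}}\big(|\tilde a(x,\nabla\tilde u)-\tilde a(x,\nabla u)||\nabla\xi|+|f(x,\tilde u)-f(x,u)|\xi\big).$$
The right side tends to zero with $\varepsilon$. ■

**Theorem 2.1.** *Let $\Omega$ be a bounded Lipschitz domain, and assume $(A_1)$ and $(A_2)$.*

(a) *If $p\in\mathcal P(\Omega)$, then (1.2) has an optimal control for every $z\in L^2(\Omega)$ and every $\tau$ satisfying $(A_3)$.*

(b) *If $p\notin\mathcal P(\Omega)$ and $p\ge2N/(N+4)$, then for every nonzero $z\in L^2(\Omega)$ there is a compact linear operator $\tau:W\to L^\infty(\Omega)$ for which (1.2) has no optimal control.*

*Proof.* (a) The pair $(0,0)$ is feasible and has finite cost. By (1.3), the controls $w_k$ of a minimizing sequence are bounded in $W$. A subsequence converges to some $w\in U$, weakly in $W$ and strongly in $W_0^{1,p}\times W_0^{1,p}$. Now $(A_3)$, Lemma 2.2(ii), Fatou's lemma and weak lower semicontinuity of the norm give a minimizer.

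(b) *Step 1. The problem without the state equation.* Let $\mathcal C=\{(w,u):w\in U,\ u\in K(w)\}$ and $\mu=\inf_{\mathcal C}J$. By Lemma 2.1, $J$ is finite and strictly convex on the convex set $\mathcal C$. So it has at most one minimizer there.

Suppose that $(w_0,u_0)$ is a minimizer, with $w_0=(\varphi_0,\psi_0)$. We claim that $\varphi_0\ne\psi_0$. Otherwise both equal $u_0$, and $((u_0-t\eta,u_0+t\eta),u_0+t\xi)\in\mathcal C$ for $t>0$ and $\xi,\eta\in C_c^\infty(\Omega)$ with $|\xi|\le\eta$. Differentiation at $t=0$ gives $\int(u_0-z)\xi\ge0$ for all $\xi$, so $u_0=z$. Then $t\mapsto J(tw_0,tu_0)$ has derivative $2\|\Delta z\|_p^p>0$ at $t=1$, a contradiction.

There is therefore $v\in K(w_0)$ with $v\ne u_0$. For large $\Lambda$, the function $u_0$ does not solve $VI(w_0,e_0)$ with $e_0=-\Lambda\operatorname{sgn}(v-u_0)$. Choose a bounded rank one operator $\tau_0:W\to L^\infty$ with $\tau_0w_0=e_0$. If $J$ has no minimizer on $\mathcal C$, put $w_0=0$ and $\tau_0=0$. In either case, if $\tau w_0=\tau_0w_0$, then every feasible pair of (1.2) costs more than $\mu$.

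*Step 2. Approximation by states.* Fix $(\hat w,\hat u)\in\mathcal C$ and $\delta>0$. We claim that there are $\lambda,\varepsilon>0$ with the following property. If $\zeta\in X_p$, $|\zeta|_*\le\varepsilon$ and $w=\hat w+(\zeta,\zeta)$, then for some $e$ with $\|e\|_\infty\le\lambda$ the problem $VI(w,e)$ has a solution $u$ with $J(w,u)\le J(\hat w,\hat u)+\delta$.

Let $|\zeta|_*\le1$ and $v=\hat u+\zeta$. Apply Lemma 2.2(i) with $f(x,t)-\lambda\tanh(t-v(x))$ in place of $f$. This gives a solution $u$ of $VI(w,e)$ with $e=\lambda\tanh(u-v)$. Testing with $v$ and using (2.1), we get
$$\lambda\int_\Omega(u-v)\tanh(u-v)\le C',$$
with $C'$ independent of $\lambda$ and $\zeta$. Also $|u-v|\le\hat\psi-\hat\varphi\in L^2$. Hence $\|u-v\|_2\to0$ as $\lambda\to\infty$, uniformly in $\zeta$. Since $\|\zeta\|_2\le C|\zeta|_*$, the claim follows.

*Step 3. Construction of $\tau$.* We use a biorthogonal construction familiar from semi-Fredholm theory [17]. Take $(\hat w_k,\hat u_k)\in\mathcal C$ with $J(\hat w_k,\hat u_k)\to\mu$, and let $\lambda_k,\varepsilon_k$ be given by Step 2 with $\delta=1/k$. Suppose that $w_0,\dots,w_{k-1}$ and a bounded finite rank operator $\tau_{k-1}$ have been chosen. Let $L$ be the span of these vectors.

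The closed subspace $\{\zeta\in X_p:\tau_{k-1}(\zeta,\zeta)=0\}$ has finite codimension. The norms $|\cdot|_*$ and $\|\cdot\|_{2,p}$ are not equivalent on it, since otherwise $X_p$ would be complete under $|\cdot|_*$, contrary to Lemma 2.1 and the open mapping theorem. So it contains functions $\zeta$ with $|\zeta|_*\le\varepsilon_k$ and $\|\zeta\|_{2,p}$ arbitrarily large.

The distance in $W$ from $w_k=\hat w_k+(\zeta,\zeta)$ to $L$ is then arbitrarily large too. Indeed, a bound on $\|w_k-l\|_W$ with $l\in L$ bounds the components of $l$ in $|\cdot|_*$. As $L$ is finite dimensional, it bounds $l$ in $W$, and so it bounds $\|\zeta\|_{2,p}$.

Fix $\zeta$ so that this distance is at least $2^k(\lambda_k+\|\tau_{k-1}\hat w_k\|_\infty)$, and take $e_k,u_k$ from Step 2. The Hahn–Banach theorem gives $\ell_k\in W^*$ with $\ell_k|_L=0$, $\ell_k(w_k)=1$ and $\|\ell_k\|=1/\operatorname{dist}(w_k,L)$. Put
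$$\tau_kw=\tau_{k-1}w+\ell_k(w)(e_k-\tau_{k-1}\hat w_k).$$
Then $\|\tau_k-\tau_{k-1}\|\le2^{-k}$, so $\tau=\lim\tau_k$ is compact. Moreover $\tau w_0=\tau_0w_0$ and $\tau w_k=e_k$ for $k\ge1$. Thus $u_k\in S(w_k)$ and $J(w_k,u_k)\to\mu$. By Step 1, the infimum is not attained. ■

**Remark 2.1.** The operator in (b) satisfies $(A_3)$. The condition $p\ge2N/(N+4)$ says that $X_p\subset L^2$, so that $J$ is real-valued, as the abstract setting of [6] requires. It is no restriction when $N\le4$.

## 3. The Exponents for Which the A Priori Inequality Holds

**Definition 3.1.** A set $F\subset(1,\infty)$ is *closed under increasing limits* if it contains the limit of each bounded increasing sequence of its points. A set $P\subset(1,\infty)$ is *admissible* if it is a countable union of such sets.

**Remark 3.1.** The admissible sets are the $F_\sigma$ sets of the Sorgenfrey topology generated by the intervals $(a,b]$. They include all ordinary $F_\sigma$ sets, and others as well, such as a Cantor set with the right endpoints of its gaps removed. The irrationals are not admissible. By Baire's theorem, one of the sets in the union would be dense in an open interval, and would then contain it.

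**Lemma 3.1.** *Let $P\ne(1,\infty)$ be admissible. There are numbers $1<a_j<b_j<c_j$, $j\ge1$, such that*

(i) *each $p\in P$ lies in $(a_j,c_j]$ for only finitely many $j$;*

(ii) *each $p\in(1,\infty)\setminus P$ lies in $[b_j,c_j]$ for infinitely many $j$.*

*Proof.* Write $P$ as an increasing union of sets $F_k$ closed under increasing limits. Each component $I$ of $(1,\infty)\setminus F_k$ is a nondegenerate interval without its left endpoint. Choose a strictly increasing sequence $(t_i)$ in $I$, indexed by all integers or by the nonpositive integers, with $I=\bigcup_i(t_{i-1},t_i]$. List the triples $(t_{i-2},t_{i-1},t_i)$ for all $k$, $I$ and $i$, keeping repetitions.

For fixed $k$, a point of $F_k$ lies in none of the intervals $(t_{i-2},t_i]$. Any other point lies in at most two of them, and in at least one interval $[t_{i-1},t_i]$. This proves (i) and (ii). ■

Each triple will correspond to one boundary patch. The patch is harmless for $p\le a_j$ and makes the constant in (1.3) large for $b_j\le p\le c_j$. For $p>c_j$ it is harmless again, because it is so rough that gradients of functions in $X_p$ must vanish on it. This last effect, and the use of lacunary series to produce it, are due to Filonov [12] and Costabel [13].

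Write $x=(x',t)\in\mathbf R^{N-1}\times\mathbf R$ and $\mathbf R^N_+=\{t>0\}$. For a ball $Q$, we denote by $sQ$ the concentric ball dilated by $s$.

**Lemma 3.2.** *Let $1<a<b<c$ and $0<\delta<1$. Let $Q$ be an open ball of radius less than $1$ centred on $\{t=0\}$, and let $B=\{x':(x',0)\in Q\}$. There is $H\in C^1(\overline{\mathbf R^N_+})\cap C^\infty(\mathbf R^N_+)$, vanishing outside $Q$, such that the functions*
$$h=H(\cdot,0),\qquad k(t)=\sup_{x'}|D^2H(x',t)|,\qquad\rho_p(x')=\int_B\frac{|\partial_1h(x')-\partial_1h(y')|^p}{|x'-y'|^{N-2+p}}\,dy'$$
*have the following properties:*

(i) *$|H|+|\nabla H|+|\Delta H|\le\delta$, $\ \|k\|_{L^a(0,1)}\le\delta$ and $k(t)\le\delta t^{-1/a}$;*

(ii) *$k\in L^c(0,1)$;*

(iii) *$\rho_p=\infty$ everywhere in $B$ if $p>c$;*

(iv) *$\int_B\rho_p\ge\delta^{-p}$ if $b\le p\le c$.*

*Proof.* Define
$$\Theta(s,t)=\sum_{i\ge1}i^{-2}2^{-i(2-1/c)}e^{-2^it}\sin(2^is),\qquad\theta(s)=\partial_s\Theta(s,0).$$
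The function $\Theta$ is harmonic for $t>0$, and $\Theta$ and $\nabla\Theta$ are bounded and continuous for $t\ge0$. Also $|D^2\Theta(s,t)|\le Ck_0(t)$, where $k_0(t)=\sum_i i^{-2}2^{i/c}e^{-2^it}$. Termwise estimates show that $k_0\in L^q(0,\infty)$ for $1\le q\le c$ and that $t^{1/a}k_0(t)$ is bounded.

We first show that
$$\int_{\mathbf R}\frac{|\theta(s+t)-\theta(s)|^p}{|t|^p}\,dt=\infty,\quad\forall\,s\in\mathbf R,\ p>c.\tag{3.1}$$
We use the classical device of isolating one frequency. Let $\phi$ be a Schwartz function whose Fourier transform is supported in $(1/2,2)$ and equals $1$ at $1$. If the integral were finite, Hölder's inequality would give
$$\tfrac12i^{-2}2^{-i(1-1/c)}=\Big|\int_{\mathbf R}(\theta(s+t)-\theta(s))\,2^i\phi(2^it)\,dt\Big|\le C2^{-i(1-1/p)}.$$
This is false for large $i$. Since $\theta$ is bounded, the divergence in (3.1) occurs at $t=0$.

Let $\eta\in C^\infty(\mathbf R^N)$ be positive in $Q$, zero outside $Q$ and equal to $1$ on $\frac12Q$. Fix $\mu\in(1/b,1/a)$, and for large $\lambda$ put
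$$H(x)=\lambda^{\mu-2}\eta(x)\,\Theta(\lambda x_1,\lambda t).$$
Then
$$|H|+|\nabla H|+|\Delta H|\le C\lambda^{\mu-1},\qquad k(t)\le C\big(\lambda^\mu k_0(\lambda t)+\lambda^{\mu-1}\big).$$
This gives (ii). It gives (i) for large $\lambda$, because $\mu<1/a<1$.

For (iii), note that $\partial_1h-\lambda^{\mu-1}\eta(\cdot,0)\theta(\lambda x_1)$ is Lipschitz. Fix $x'\in B$ and consider the bounded functions $\beta$ near $x'$ for which $|\beta(x'+\xi)-\beta(x')|^p|\xi|^{2-N-p}$ is integrable near $\xi=0$. They form an algebra containing the Lipschitz functions. If $\rho_p(x')<\infty$, this algebra contains $\theta(\lambda x_1)$, since $\eta(x',0)>0$. Integrating over the cone $|\xi|\le2|\xi_1|$ then contradicts (3.1).

Finally, for $x'\in\frac14B$ and large $\lambda$,
$$\rho_p(x')\ge\lambda^{\mu p-1}\int_{|\xi|<1}|\theta(\lambda x_1+\xi_1)-\theta(\lambda x_1)|^p\,d\xi.$$
The integral is continuous in $(\lambda x_1,p)$ and periodic in $\lambda x_1$. It is positive, since by (3.1) $\theta$ is constant on no interval. So it has a positive lower bound for $b\le p\le c$, independent of $\lambda$. As $\mu b>1$, (iv) holds for large $\lambda$. ■

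We now construct the domain. Fix a smooth convex domain $\Omega_0\subset\mathbf R^N_+$ of diameter at most $1/2$ that coincides with $\mathbf R^N_+$ in a ball $B(0,4R_0)$. Put $O_j=(4^{-j}R_0,0,\dots,0)$ and $d_j=4^{-j-1}R_0$. The balls $B(O_j,2d_j)$ are disjoint. Choose any radii $0<r_j\le d_j/2$, and set
$$Q_j=B(O_j,r_j),\qquad\delta_j=2^{-j-2}r_j(1-1/a_j).$$
Let $H_j,h_j,k_j,B_j,\rho_{j,p}$ be given by Lemma 3.2 for $a_j,b_j,c_j,\delta_j,Q_j$. Put
$$H=\sum_jH_j,\qquad h=H(\cdot,0),\qquad\Phi(x',t)=(x',t+H(x',t)),\qquad\Omega=\Phi(\Omega_0).\tag{3.2}$$
The series converges in $C^1$ and $|\nabla H|\le1/4$. Hence $\Phi:\overline\Omega_0\to\overline\Omega$ is a $C^1$ diffeomorphism, smooth in $\Omega_0$. The set $\Omega$ is a $C^1$ domain of diameter at most $1$, bounded in $B(0,4R_0)$ by the graph of $h$.

With $t=|x'-y'|\le1$, Lemma 3.2(i) gives
$$|\nabla h_j(x')-\nabla h_j(y')|\le2\int_0^tk_j+tk_j(t)\le3\delta_jt^{1-1/a_j}.$$
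So, whatever the radii, $\nabla h$ has the Dini modulus of continuity
$$\omega(t)=\sum_j2^{-j}(1-1/a_j)\,t^{1-1/a_j},\qquad\int_0^1\frac{\omega(t)}t\,dt=1.\tag{3.3}$$
Also $|D^2H(x',t)|\le\omega(t)/t$.

For $v\in W^{2,p}_{\rm loc}(\Omega)$, write
$$V=v\circ\Phi,\qquad Z=(\partial_Nv)\circ\Phi=\frac{\partial_tV}{1+\partial_tH},\qquad\mathcal A=(D\Phi^TD\Phi)^{-1}.$$
The chain rule gives
$$D^2V=D\Phi^T(D^2v\circ\Phi)D\Phi+Z\,D^2H,\tag{3.4}$$
$$(\Delta v)\circ\Phi=\mathcal A:D^2V-Z\,\mathcal A:D^2H.\tag{3.5}$$
The matrix $\mathcal A$ is continuous and uniformly elliptic on $\overline\Omega_0$. By [7, Theorem 9.15 and Lemma 9.17],
$$V\mapsto\mathcal A:D^2V\quad\text{is an isomorphism of }X_p(\Omega_0)\text{ onto }L^p(\Omega_0).\tag{3.6}$$
We shall also use the elementary inequality
$$\sup|F|\le\varepsilon\|F'\|_p+C_\varepsilon\|F\|_p,\quad\forall\,F\in W^{1,p}(0,R_0).\tag{3.7}$$

The next lemma is the separation argument of [12] and [13, Proposition 2.2].

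**Lemma 3.3.** *Let $v\in X_p(\Omega)$, and let $g(x')$ be the trace of $\partial_Nv$ at $(x',h(x'))$. Then, with $C$ independent of $j$,*
$$\int_{B_j}|g|^p\rho_{j,p}\,dx'\le C\|v\|_{2,p}^p.$$
*In particular, $g=0$ a.e. on $B_j$ if $p>c_j$.*

*Proof.* Since $v$ has zero trace, its tangential derivatives vanish, and the trace of $\partial_1v$ is $-g\,\partial_1h$. By Gagliardo's trace theorem, the $W^{1-1/p,p}$ norms of $g$ and $g\,\partial_1h$ on $\{|x'|<R_0\}$ are at most $C\|v\|_{2,p}$. The estimate follows from
$$|g(x')||\partial_1h(x')-\partial_1h(y')|\le|(g\partial_1h)(x')-(g\partial_1h)(y')|+|g(x')-g(y')|.$$
The last assertion follows from Lemma 3.2(iii). ■

**Theorem 3.1.** *Let $N\ge2$ and $P\subset(1,\infty)$. The following are equivalent:*

(i) *$P=\mathcal P(\Omega)$ for some bounded Lipschitz domain $\Omega\subset\mathbf R^N$;*

(ii) *$P=\mathcal P(\Omega)$ for some bounded $C^1$ domain $\Omega\subset\mathbf R^N$;*

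(iii) *$P$ is admissible.*

*Proof.* Clearly (ii) implies (i). Assume (i), and let $F_k$ be the set of exponents for which (1.3) holds with $C=k$. Let $p_i\in F_k$ increase to $p$. Every $v\in X_p$ belongs to each $X_{p_i}$, and passing to the limit in (1.3) shows that $p\in F_k$. Thus $P=\bigcup_kF_k$ is admissible.

Assume (iii). If $P=(1,\infty)$, take a ball. Otherwise define $\Omega$ by (3.2).

*Step 1. $P\subset\mathcal P(\Omega)$.* Let $p\in P$ and $v\in X_p(\Omega)$, so that $Z\in W^{1,p}(\Omega_0)$. We claim that for each $\varepsilon>0$,
$$\|Z\,D^2H\|_p\le\varepsilon\|\partial_tZ\|_p+C_\varepsilon\|Z\|_p.\tag{3.8}$$
It suffices to prove this on almost every segment $\{x'\}\times(0,R_0)$ with $x'\in B_j$, uniformly in $j$.

Consider first the indices with $p\le c_j$. By Lemma 3.1(i), all but finitely many of them satisfy $p\le a_j$. By Lemma 3.2(i) and (ii), the norms $\|k_j\|_p$ for these indices are uniformly bounded, and (3.7) gives the claim.

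If $p>c_j$, then $Z(x',0)=0$ for a.e. $x'\in B_j$, by Lemma 3.3. Since $\omega(0+)=0$, we have $|D^2H|\le\varepsilon/t+C_\varepsilon$, and Hardy's inequality gives the claim.

By (3.4) and (3.8), $V\in X_p(\Omega_0)$. Now (3.4)–(3.6) and (3.8) yield
$$\|v\|_{2,p}\le C\big(\|\Delta v\|_p+\|Z\,D^2H\|_p\big)\le C\|\Delta v\|_p+C\varepsilon\|v\|_{2,p}+C_\varepsilon\|v\|_{1,p}.$$
For small $\varepsilon$ the middle term is absorbed, and Lemma 2.1 gives $p\in\mathcal P(\Omega)$.

*Step 2. $\mathcal P(\Omega)\subset P$.* Let $p\notin P$, and let $j$ be one of the infinitely many indices with $b_j\le p\le c_j$. The constants below do not depend on $j$. The number $M_j=\|D^2H_j\|_p$ is finite. The trace theorem for $\partial_1H_j$ and Lemma 3.2(iv) give $\delta_j^{-1}\le C(M_j+\delta_j)$. So $1/M_j\le C\delta_j$ for large $j$.

Take $\chi\in C_c^\infty(2Q_j)$ with $\chi=1$ on $Q_j$ and $|D^i\chi|\le Cr_j^{-i}$ for $i\le2$. Put $V=t\chi$ and $v=V\circ\Phi^{-1}$. Then $|Z|\le C$ and $|D^2V|\le C/r_j$, so $v\in X_p(\Omega)$ by (3.4).

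On $Q_j\cap\Omega_0$ we have $D^2V=0$ and $Z\ge1/2$. Hence (3.4) gives $M_j\le C\|D^2v\|_p$. On $2Q_j\cap\Omega_0$, the matrix $\mathcal A$ differs from the identity by at most $C\delta_j$, and $|\Delta H|\le\delta_j$. Hence (3.5) gives $\|\Delta v\|_p\le C(r_j^{-1}+\delta_jM_j)$. Therefore
$$\frac{\|\Delta v\|_p}{\|D^2v\|_p}\le C\Big(\frac{\delta_j}{r_j}+\delta_j\Big)\le C2^{-j},$$
and (1.3) fails. ■

Theorems 2.1 and 3.1, together with Remark 3.1, give the following answer to our question.

**Corollary 3.1.** *Let $2\le N\le4$. As $\Omega$ ranges over bounded Lipschitz domains, the sets of $p\in(1,\infty)$ for which (1.2) is solvable for all targets and all data satisfying $(A_1)$–$(A_3)$ are exactly the admissible sets. The set of rational exponents occurs for a $C^1$ domain. The set of irrational exponents occurs for no Lipschitz domain.*

**Remark 3.2.** (i) In contrast, the exponents for which $\Delta:X_p\to L^p$ is onto form an interval, possibly empty, by interpolation of $\mathcal G$.

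(ii) If $P\supset(1,p_0]$ with $p_0>1$, we may include $(1,p_0]$ in every $F_k$ in Lemma 3.1. Then all $a_j>p_0$, and by (3.3) the domain is of class $C^{1,1-1/p_0}$.

## 4. Existence and Nonexistence Results for a Constant Target in the Plane

Theorem 2.1(b) uses the freedom to choose $\tau$. In this section we give up that freedom and assume
$$N=2,\qquad\operatorname{diam}\Omega\le1,\qquad1<p\le2,\qquad\tau=0,\qquad z\equiv1.\tag{4.1}$$
The functions $\tilde a$ and $f$ are arbitrary, subject to $(A_1)$ and $(A_2)$. Note that $|\Omega|\le1$.

Fix a nonzero function $0\le\xi_0\in C_c^\infty(\Omega)$ and put
$$\gamma(p)=\max_{0\le t\le1}\int_\Omega\Big(t\xi_0-\frac{t^2}2\xi_0^2-\frac{2t^p}p|\Delta\xi_0|^p\Big)dx.$$
This is a continuous function from $(1,2]$ to $(0,1/2]$.

**Lemma 4.1.** *Assume (4.1). If $(\varphi,\psi)$ is an optimal control and $\sigma=-|\Delta\psi|^{p-2}\Delta\psi$, then $\|\Delta\psi\|_p\le1$, $\int_\Omega\psi\ge\gamma(p)$, and*
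$$\int_\Omega\sigma\,(-\Delta\eta)\,dx\ge0\quad\text{whenever }0\le\eta\in X_p.\tag{4.2}$$

*Proof.* We have $G(x,y)\le\frac1{2\pi}\log\frac1{|x-y|}$. Hence $\mathcal G1\le1/4$. Since $\log(1/r)\le qr^{-1/q}$, we also have $\|G(x,\cdot)\|_q\le q/2$ for $q\ge2$.

Let $u$ be an optimal state. Comparison with the feasible pairs $((t\xi_0,t\xi_0),t\xi_0)$ gives
$$\gamma(p)+\tfrac1p\|\Delta\psi\|_p^p\le\int_\Omega\big(u-\tfrac12u^2\big)\le\int_\Omega\psi\le\tfrac14\|\Delta\psi\|_p.$$
This proves the first two assertions. It also shows that $\|\Delta\psi\|_p^{p-1}\le1/2$. Thus $\|\Delta\psi\|_p\le2^{1-p'}$, and $|\psi|\le p'2^{-p'}\le1/2$.

Functions in $X_p$ are bounded, so $\psi+t\eta\le1$ for small $t>0$. By Lemma 2.2(iii), the control $(\varphi,\psi+t\eta)$ has a state $\tilde u$ with $u\le\tilde u\le1$. The first term of $J$ does not increase, so optimality forces $\|\Delta(\psi+t\eta)\|_p\ge\|\Delta\psi\|_p$. Differentiation at $t=0$ gives (4.2). ■

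We shall test (4.2) using logarithmic cutoffs. Fix a smooth $\chi_*:\mathbf R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. For $0<\varepsilon\le1/4$, put $\chi^\varepsilon(x)=\chi_*(\log|x|/\log\varepsilon)$. Then $\chi^\varepsilon=1$ for $|x|\le\varepsilon^2$, $\chi^\varepsilon=0$ for $|x|\ge\varepsilon$, and
$$|\nabla\chi^\varepsilon|+|x||\Delta\chi^\varepsilon|\le\frac C{|x||\log\varepsilon|},\qquad\big\||\nabla\chi^\varepsilon|+|x||\Delta\chi^\varepsilon|\big\|_2\le\frac C{|\log\varepsilon|^{1/2}}.\tag{4.3}$$

**Theorem 4.1.** *Let $\Omega=(-\frac13,\frac13)^2\setminus\big([0,\frac13)\times(-\frac13,0]\big)$, and assume $(A_1)$, $(A_2)$ and (4.1). Then (1.2) has an optimal control if and only if $p\ne3/2$.*

*Proof.* On a polygon with interior angles $\omega_i$, the inequality $\|v\|_{2,p}\le C|v|_*$ holds on $X_p$ if $p=2$, or if none of the numbers $2\omega_i/(\pi p')$ is an integer [9, Section 4.3]. Here these numbers are $1/p'$ and $3/p'$. So Lemma 2.1 and Theorem 2.1(a) give existence for $p\ne3/2$.

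Let $p=3/2$, and suppose that $(\varphi,\psi)$ is optimal. Let $0\le F\in C_c^\infty(\Omega)$ and $\zeta=\mathcal GF$. By odd reflection, $\zeta$ is smooth on $\overline\Omega\setminus\{0\}$. Straightening the corner by the complex power $x\mapsto x^{2/3}$ shows that $\zeta+|x||\nabla\zeta|\le C|x|^{2/3}$. Hence $\eta=(1-\chi^\varepsilon)\zeta$ belongs to $X_p$, and for small $\varepsilon$, (4.3) gives
$$\|\Delta\eta+F\|_{3/2}^{3/2}\le C|\log\varepsilon|^{-3/2}\int_{\varepsilon^2}^\varepsilon\frac{dr}r\to0.$$
By (4.2), $\int\sigma F\ge0$. Thus $-\Delta\psi\ge0$, and $\psi\ne0$ by Lemma 4.1.

It follows that $\psi=\mathcal G(-\Delta\psi)$ dominates the Green potential of a nonzero nonnegative function with compact support. By the same conformal map and Hopf's lemma, $\psi(x)\ge c|x|^{2/3}$ near $0$ on the bisector of the corner, with $c>0$. But $X_{3/2}\subset W_0^{1,6}(\Omega)$, so Morrey's inequality gives $\psi(x)=o(|x|^{2/3})$. This is a contradiction. ■

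For the domains of Section 3 we need a supply of test functions. Given a set $I$ of indices, let $\Omega_I$ be the domain (3.2) built from $H=\sum_{j\in I}H_j$. It differs from $\Omega$ only inside the balls $2Q_j$ with $j\notin I$.

**Lemma 4.2.** *Let $I$ be finite and let $p\le c_j$ for all $j\in I$. If $\eta\in C(\overline{\Omega_I})\cap C^2(\Omega_I)$ vanishes on $\partial\Omega_I$ and $\Delta\eta$ is bounded, then $\eta\in X_p(\Omega_I)$.*

*Proof.* We use (3.4)–(3.6) for $\Omega_I$. By Lemma 3.2(ii), (3.7) and Rellich's theorem, $V\mapsto Z\,D^2H$ is compact from $X_p(\Omega_0)$ to $L^p$. So $V\circ\Phi^{-1}\in X_p(\Omega_I)$ for each $V\in X_p(\Omega_0)$, and the right side of (3.5) defines a Fredholm operator of index zero. This operator is injective by Lemma 2.1, and hence onto. There is therefore $v\in X_p(\Omega_I)$ with $\Delta v=\Delta\eta$. Both $v$ and $\eta$ equal the Green potential of $-\Delta\eta$. ■

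**Theorem 4.2.** *For every admissible set $P$ there is a $C^1$ domain $\Omega\subset\mathbf R^2$ of diameter at most $1$, with $\mathcal P(\Omega)=P$, that has the following property. For every $p\in(1,2]$ and all $\tilde a,f$ satisfying $(A_1)$ and $(A_2)$, problem (1.2) with $\tau=0$ and $z\equiv1$ has an optimal control if and only if $p\in P$.*

*Proof.* We may assume $P\ne(1,\infty)$. We use the domain (3.2) with suitably small radii $r_j$. By Theorems 2.1(a) and 3.1, only nonexistence remains to be proved. All these domains contain a fixed disc, in which we place the support of $\xi_0$. Thus $\gamma$ does not depend on the radii.

*Step 1. Uniform bounds for the Green function.* Let $\Psi$ be a Riemann map from the unit disc onto $\Omega$ that sends $0$ to the centre of the fixed disc. The boundary is Dini-smooth by (3.3). By the Kellogg–Warschawski theorem [18, Theorem 3.5], $\Psi'$ extends continuously and without zeros to the closed disc.

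The bounds for $|\Psi'|^{\pm1}$ are independent of the radii. Indeed, the domains have a common Lipschitz character, so the maps $\Psi$ are uniformly Hölder continuous. By (3.3), the functions $\arg\Psi'$ then have a common Dini modulus on the circle. Their conjugate functions $-\log|\Psi'/\Psi'(0)|$ are therefore uniformly bounded, and $|\Psi'(0)|$ is controlled by Koebe's theorem.

Thus $\Psi$ is uniformly bi-Lipschitz. The explicit Green function of the disc now gives
$$C_0^{-1}d(x)d(y)\le G(x,y)\le C_0\frac{d(x)}{|x-y|},\tag{4.4}$$
with $C_0$ independent of the radii. In the rest of the proof, $C$ depends only on $C_0$.

*Step 2. Choice of the radii.* Let $\kappa\in(0,1)$ be a small number depending only on $C_0$, to be fixed below. Put
$$\gamma_j=\kappa2^{-j}\min\{\gamma(q):\min(c_j,2)\le q\le2\}.$$
Choose $0<R_j\le d_j$ with
$$(\pi R_j^2)^{1-1/c_j}\le\gamma_jd_j.\tag{4.5}$$
By (4.3), there is $\varepsilon_j\le R_j/4$ such that $\chi_j=\chi^{\varepsilon_j}(\cdot-O_j)$ satisfies
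$$\big\||\nabla\chi_j|+|x-O_j||\Delta\chi_j|\big\|_2\le\gamma_jR_j.\tag{4.6}$$
Take $r_j=\varepsilon_j^2/4$, so that $\chi_j=1$ on $4Q_j$. This determines $\Omega$.

Now let $p\in(1,2]\setminus P$, and suppose that $(\varphi,\psi)$ is optimal. Put
$$\Sigma=\{j:c_j<p\},\qquad T=\bigcup_{j\in\Sigma}\overline B(O_j,R_j).$$
Then $\Omega\setminus T$ is open and $\sum_{j\in\Sigma}\gamma_j\le\kappa\gamma(p)$.

*Step 3. The upper obstacle is nearly superharmonic outside $T$.* Let $0\le F\in C_c^\infty(\Omega\setminus T)$ and $\zeta=\mathcal GF$. By (4.4) and interior gradient estimates, $\zeta$ is Lipschitz.

If $j\in\Sigma$ and $x\in\Omega\cap\operatorname{supp}\nabla\chi_j$, then $d(x)\le2|x-O_j|\le R_j/2$. Moreover $\zeta$ is nonnegative and harmonic in $B(x,d(x))$, so $|\nabla\zeta(x)|\le2\zeta(x)/d(x)$. By (4.4),
$$|\nabla\zeta(x)|+\frac{\zeta(x)}{|x-O_j|}\le\frac{C\|F\|_1}{R_j}.$$
The nonnegative function $\eta_0=(1-\sum_{j\in\Sigma}\chi_j)\zeta$ is Lipschitz by (4.3), and (4.6) gives
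$$\|\Delta\eta_0+F\|_2\le C\kappa\gamma(p)\|F\|_1.$$

Consider $\eta=(1-\chi^\varepsilon)\eta_0$. It has bounded Laplacian, and it vanishes on $\Omega\cap4Q_j$ for all $j$ outside a finite set $I$ disjoint from $\Sigma$. We may therefore regard it as a function on $\Omega_I$, and Lemma 4.2 shows that $\eta\in X_p(\Omega)$. Since $\eta_0$ is Lipschitz and vanishes at $0\in\partial\Omega$, (4.3) gives $\Delta\eta\to\Delta\eta_0$ in $L^2$ as $\varepsilon\to0$.

As $\|\sigma\|_2\le\|\sigma\|_{p'}\le1$, inequality (4.2) yields $\int\sigma F\ge-C\kappa\gamma(p)\|F\|_1$. Hence $\sigma\ge-C\kappa\gamma(p)$ a.e. in $\Omega\setminus T$. We require $C\kappa\le1$. Since $1/(p-1)\ge1$, it follows that
$$(\Delta\psi)^+\le C\kappa\gamma(p)\quad\text{a.e. in }\Omega\setminus T.\tag{4.7}$$

*Step 4. A lower bound for the normal derivative.* Let $l$ be one of the infinitely many indices with $b_l\le p\le c_l$, and let $x\in\Omega\cap B(O_l,d_l)$. Since $l\notin\Sigma$, the distance from $x$ to $B(O_j,R_j)$ is at least $d_j$ for each $j\in\Sigma$. By (4.7), Hölder's inequality and (4.5),
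$$\int_\Omega\frac{(\Delta\psi)^+(y)}{|x-y|}\,dy\le C\kappa\gamma(p)+\sum_{j\in\Sigma}d_j^{-1}(\pi R_j^2)^{1-1/p}\le C\kappa\gamma(p).$$
On the other hand, Lemma 4.1 and (4.4) give
$$\gamma(p)\le\int_\Omega\psi=\int_\Omega(\mathcal G1)(-\Delta\psi)\le2\pi C_0\int_\Omega d\,(\Delta\psi)^-.$$
Inserting both estimates and (4.4) in $\psi=\mathcal G(-\Delta\psi)$, we obtain
$$\psi(x)\ge\Big(\frac1{2\pi C_0^2}-C\kappa\Big)\gamma(p)\,d(x).$$
We fix $\kappa$ so that the bracket is positive.

The trace $g$ of $\partial_2\psi$ then satisfies $g\ge c>0$ a.e. on $B_l$, with $c$ independent of $l$. By Lemma 3.2(iv),
$$\int_{B_l}|g|^p\rho_{l,p}\ge c^p\delta_l^{-p}$$
for infinitely many $l$. Since $\delta_l\to0$ and $\psi\in X_p$, this contradicts Lemma 3.3. ■

**Corollary 4.1.** *There is a bounded $C^1$ domain in the plane on which, for $1<p\le2$, problem (1.2) with the $p$-Laplacian, $f=\tau=0$ and $z\equiv1$ has an optimal control if and only if $p$ is rational.*

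**Remark 4.1.** (i) Theorem 4.1 with $p=3/2$, the $p$-Laplacian and $f=0$ meets all the hypotheses of [6, Theorem 3.1], so that theorem is false as stated. Theorem 2.1 identifies the missing hypothesis as $p\in\mathcal P(\Omega)$. Our proof also avoids the boundedness of $K(w)$ in $W_0^{1,p}$, which is used in [6] but fails unless $\varphi=\psi$.

(ii) Taking $P=(1,\infty)\setminus\{2\}$ in Theorem 4.2 shows that the Hilbert space problem, with the Laplacian and obstacles in $H^2\cap H_0^1$, can have no solution on a $C^1$ domain. On a polygon it always has one, by [9] and Theorem 2.1(a).

(iii) For $N\ge3$, or for $p>2$, we have proved nonexistence only with a suitably chosen $\tau$, as in Theorem 2.1(b).
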